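\documentclass[sigconf,nonacm]{acmart}

\newcommand{\wsq}{\hspace{\fill}$\square$}
\newcommand{\vs}{\vspace{1.5mm}}
\newcommand{\head}[1]{\par\vs\noindent\underline{\textbf{#1}}}
\newcommand{\pf}{\noindent\textsc{Proof.} }

\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rema}{Remark}

\begin{document}

\title{Fast Density-Peaks Clustering: A Counting Proof of the Sub-quadratic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density-Peaks Clustering (DPC) links each point to the nearest point of higher density.
Amagata and Hara gave an $O(n(n^{1-1/d}+\rho_{avg}))$ time bound for exact DPC on $n$ points in a fixed dimension $d$, where $\rho_{avg}$ is the average density.
They assume that most points have a denser point within the cutoff distance, and that a ball holds about as many points as its bounding box.
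Their proof relies on the cost of range searches, nearest neighbor searches, and insertions in a $k$d-tree.

We give a proof that needs only sorting and the inequality $2xy\le x^2+y^2$.
With a grid as the index, exact DPC takes $O(n\log n+n\rho_{avg}+nm)$ time on every input, where $m$ counts the points with no denser point within the cutoff distance.
This implies the original bound without the assumption on bounding boxes.
The same count covers the $k$d-tree implementation when the tree is balanced, and we show that the bound fails for plain $k$d-tree insertion.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Let $P$ be a set of $n$ points in $\mathbb{R}^d$.
Density-based clustering groups these points by following the regions in which they are concentrated.
This paper is about the running time of one such method, \textit{Density-Peaks Clustering} (DPC), due to Rodriguez and Laio \cite{RL}.

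\head{DPC Framework.}
For a cutoff distance $d_{cut}$, DPC attaches two numbers to each point $p$:
\begin{itemize}
\item its \textit{local density}, which counts the points closer to $p$ than $d_{cut}$, and
\item its \textit{dependent distance}, which is the distance to the nearest denser point.
\end{itemize}
The clusters are then read off from the links to the nearest denser points.
Comparing all pairs of points takes $\Theta(n^2)$ time.

\head{Motivation.}
The main theorem of Amagata and Hara \cite[Theorem 1]{AH} bounds the time of their exact algorithm, Ex-DPC, by $O(n(n^{1-1/d}+\rho_{avg}))$ when most dependent distances are at most $d_{cut}$.
Its proof bounds each search separately, and for this it needs four ingredients:
\begin{enumerate}
\item the worst-case bound for box queries in a balanced $k$d-tree, which is cited;
\item an assumption on the data that transfers this bound from boxes to balls;
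\item a comparison of nearest neighbor search with range search;
\item $O(\log n)$-time insertions that preserve the query bound.
\end{enumerate}
The last ingredient does not hold for ordinary insertion (Example \ref{exa:plain}), so a complete proof along these lines must also keep the tree balanced.

\head{Contributions.}
We bound all the searches together, which makes all four ingredients unnecessary.
A small grid cell with $x$ points contributes at least $x^2$ to the sum of the densities.
Comparing two such cells by brute force costs $xy\le(x^2+y^2)/2$, so the densities pay for all comparisons between nearby cells.
This count is classical in fixed-radius neighbor search \cite{BSW}.
Our contribution is to show that it suffices for the whole theorem.
\begin{itemize}
\item \underline{\textit{The simple proof} (\S\ref{sec:grid})}.
We run the two searches of Ex-DPC on a grid and obtain the bound of \cite{AH} with one assumption fewer.
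This proof uses nothing from the later sections.
\item \underline{\textit{The original index} (\S\ref{sec:kd})}.
The same count gives the bound for Ex-DPC on a balanced $k$d-tree, again without that assumption.
\item \underline{\textit{Many peaks} (\S\ref{sec:many})}.
Repeating the grid search at doubling radii trades the remaining assumption for a logarithmic dependence on the diameter of $P$.
\end{itemize}
Table \ref{tab:time} compares the bounds.
Definitions and earlier work are in \S\ref{sec:prelim}, and \S\ref{sec:conclusion} concludes.

\begin{table*}[t]
\caption{Time of exact DPC for fixed $d\ge2$. Here $m$ is the number of points with dependent distance above $d_{cut}$, and $D$ is the diameter of $P$. Conditions (A) and (B) are stated in \S\ref{sec:statement}.}
\label{tab:time}
\begin{tabular}{l||l|l|l}\hline
Analysis & Index & Total time & Conditions\\ \hline\hline
Amagata and Hara \cite{AH} & $k$d-tree & $O(n(n^{1-1/d}+\rho_{avg}))$ & (A) and (B)\\ \hline
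Theorem \ref{thm:main} & grid & $O(n(\log n+\rho_{avg}+m))$ & none\\ \hline
Theorem \ref{thm:kd} & balanced $k$d-tree & $O(n(n^{1-1/d}+\rho_{avg}+m))$ & none\\ \hline
Theorem \ref{thm:many} & grids & $O(n(\log n\cdot\log(2+D/d_{cut})+\rho_{avg}))$ & none\\ \hline
\end{tabular}
\end{table*}

\section{Preliminary}\label{sec:prelim}

\subsection{Problem Definition}
Throughout, $n\ge2$, $d_{cut}>0$, and $dist$ is the Euclidean distance.
As in \cite{AH}, $d$ is fixed, hidden constants may depend on it, and an arithmetic operation takes constant time.

\begin{defi}[\textsc{Local density}]
For $p\in P$, let $\rho(p)=|\{x\in P: dist(p,x)<d_{cut}\}|$.
The mean of these values is $\rho_{avg}\ge1$.
\end{defi}

\noindent
We call $x$ \textit{denser} than $p$ if $\rho(x)>\rho(p)$, or if $\rho(x)=\rho(p)$ and $x$ precedes $p$ in a fixed tie-breaking order.
The order is random in \cite{AH} and arbitrary here.
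(The proof in \S\ref{sec:grid} also works unchanged if ties are left unbroken.)

\begin{defi}[\textsc{Dependent point and distance}]
A dependent point of $p$ is a nearest point among those denser than $p$, and $\delta(p)$ is its distance from $p$.
If no point is denser, $\delta(p)=\infty$.
\end{defi}

\begin{defi}[\textsc{Peak}]
A point $p$ is a peak if $\delta(p)>d_{cut}$.
The number of peaks is $m$.
\end{defi}

\begin{defi}[\textsc{Cluster}]
Fix thresholds $\rho_{min}$ and $\delta_{min}$.
Points with $\rho<\rho_{min}$ are noise, and the other points with $\delta\ge\delta_{min}$ are centers.
Each remaining point joins the first center that it reaches by following dependent points.
\end{defi}

\noindent
\textit{Exact DPC} asks for all local densities, dependent points, dependent distances, and clusters.
Each link to a dependent point leads to a denser point, so the links form a forest.
One traversal of this forest gives the clusters in $O(n)$ time.

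\subsection{The Theorem of Amagata and Hara}\label{sec:statement}
Ex-DPC receives $P$ already indexed by a $k$d-tree and makes two searches for each point $p$.
The first is a range search that gives $\rho(p)$.
The second is a nearest neighbor search among the denser points.
For the latter, Ex-DPC empties the index and processes the points from the densest down, querying each point and then inserting it.

Theorem 1 of \cite{AH} states that this solves exact DPC in
\begin{equation}\label{eq:target}
O(n(n^{1-1/d}+\rho_{avg}))
\end{equation}
time under two conditions.
\begin{itemize}
\item[(A)] For each $p\in P$, the bounding box of the ball of radius $d_{cut}$ around $p$ contains about $\rho(p)$ points \cite[Assumption 1]{AH}.
\item[(B)] Most points have $\delta\le d_{cut}$.
Precisely \cite[Lemma 2]{AH}, their fraction $\alpha$ satisfies
\[
\alpha(n-1)(n^{1-1/d}+\rho_{avg})>(1-\alpha)(n-1)n.
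\]
\end{itemize}
Since $(1-\alpha)n=m$, condition (B) says that
\begin{equation}\label{eq:few}
m<\alpha\,(n^{1-1/d}+\rho_{avg}).
\end{equation}
A footnote in \cite[\S3]{AH} allows other indexes and explains that the $k$d-tree was chosen for its guarantees.
We prove (\ref{eq:target}) from (B) alone, first with a grid and then with the $k$d-tree.

\subsection{Related Work}
\head{Fixed-radius neighbors.}
Bentley, Stanat, and Williams \cite{BSW} used a grid to report all close pairs of a point set in output-sensitive time.
Lemma \ref{lem:count} is the standard counting argument for that method, written in terms of local densities.
Grids whose cells have diameter at most the cutoff are also common in DBSCAN \cite{GT,BGR}.
Such a grid appears in the approximation algorithm of \cite[\S4]{AH}, whose range searches still run on the $k$d-tree.

\head{Density-peaks clustering.}
Huang, Yu, and Shun \cite{HYS} give the closest later analysis that we know.
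They observe that the incremental tree of Ex-DPC can become unbalanced, and they propose activating points in a fixed balanced tree.
We use this device in \S\ref{sec:kd}.
Their density bound rests on the $k$d-tree query bound and counts points in boxes, and their worst-case bound for dependent points is $O(n^2)$.
Our comparison is with \cite{AH,HYS}; we have not examined the journal extension \cite{AH2} of \cite{AH}.

Searching nearby first and scanning $P$ only on failure is also a known idea \cite{ZCY,YEHS}.
Rasool et al.\ \cite{RZ} charge $O(n)$ time to each peak, as does \cite{AH}, but their neighbor lists take $O(n^2\log n)$ time to build.

\head{Nearest larger neighbors.}
Yu et al.\ \cite{YEHS} find dependent points by doubling the number of neighbors examined.
The analysis in \S\ref{sec:many} adapts a separation argument known for nearest larger neighbors in arrays \cite{ABK}.

\section{Ex-DPC on a Grid}\label{sec:grid}

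\head{Data structure.}
Let $s=d_{cut}/d$, and put each $p\in P$ into the \textit{cell} with index $\lfloor p/s\rfloor\in\mathbb{Z}^d$, rounding each coordinate down.
Two cells are \textit{adjacent}, written $c\sim c'$, if their indices differ by at most $d$ in every coordinate.
This relation is symmetric, and each cell is adjacent to $K=(2d+1)^d$ cells, itself included.
Let $n_c$ be the number of points in $c$, and let $N(p)$ be the set of points in the cells adjacent to the cell of $p$.
We use two facts.
\begin{itemize}
\item[(G1)] If $p$ is in $c$, then $\rho(p)\ge n_c$, because two points of one cell are at distance less than $s\sqrt d\le d_{cut}$.
\item[(G2)] $N(p)$ contains every point of $P$ that differs from $p$ by at most $d_{cut}=ds$ in each coordinate.
In particular, it contains every point within distance $d_{cut}$ of $p$.
\end{itemize}
To build the grid, sort the points lexicographically by cell index.
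Then link each non-empty cell to its non-empty adjacent cells by $K$ binary searches.
This takes $O(n\log n)$ time and $O(n)$ space, and afterwards $N(p)$ can be scanned in $O(|N(p)|)$ time.

\begin{lemm}\label{lem:count}
$\sum_{p\in P}|N(p)|\le Kn\rho_{avg}$.
\end{lemm}

\pf
Summing over ordered pairs of adjacent cells,
\[
\sum_{p}|N(p)|=\sum_{c\sim c'}n_cn_{c'}
\le\sum_{c\sim c'}\frac{n_c^2+n_{c'}^2}{2}=K\sum_c n_c^2 .
\]
By (G1), $\sum_c n_c^2\le\sum_p\rho(p)=n\rho_{avg}$. \wsq

\head{Local density computation.}
For each $p$, scan $N(p)$ and count the points closer to $p$ than $d_{cut}$.
By (G2), the count is $\rho(p)$.

\head{Dependent point computation.}
For each $p$, scan $N(p)$ again for the nearest denser point at distance at most $d_{cut}$.
If $p$ is not a peak, this finds a dependent point by (G2).
If $p$ is a peak, it finds nothing, and we then scan all of $P$.

\head{Analysis.}
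It remains to add up the costs.

\begin{theo}[\textsc{Time complexity on a grid}]\label{thm:main}
For every $P$ and $d_{cut}$, the above algorithm solves exact DPC in $O(n\log n+n\rho_{avg}+nm)$ time and $O(n)$ space.
In particular, in the setting of \S\ref{sec:statement}, condition (B) alone gives $O(n(n^{1-1/d}+\rho_{avg}))$ time.
\end{theo}

\pf
The grid and the cluster labels take $O(n\log n)$ time.
The scans of the sets $N(p)$ take $O(n\rho_{avg})$ time by Lemma \ref{lem:count}, and the $m$ scans of $P$ take $O(nm)$ time.
Besides the grid and the forest, we store $O(1)$ values per point.

Under (B), $nm$ is within (\ref{eq:target}) by (\ref{eq:few}), and so is $n\log n$ if $d\ge2$.
If $d=1$, the $k$d-tree supplied with the input lists $P$ in sorted order, and adjacent cells are consecutive in this order.
The grid then takes only $O(n)$ time. \wsq

\vs
\noindent
This completes the proof of the bound.

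\begin{rema}
\normalfont
The floor function can be avoided by using greedy strips, as in \cite{BGR}.
Sweep the sorted values of each coordinate, open a strip $[a,a+s)$ at each value $a$ not yet covered, and use the ranks of the strips as indices.
Fact (G1) is unchanged.
Two values whose ranks differ by more than $d$ have $d$ whole strips between them, which gives (G2).
\end{rema}

\head{Implementation for parallel processing.}
In each of the two passes, the iteration for $p$ reads only data fixed before the pass and writes only the result for $p$.
Both passes can therefore be divided among threads.

\section{Ex-DPC on a $k$d-tree}\label{sec:kd}
This section is for the reader who wants to keep the original index.
The tree must then be specified more closely than in \cite{AH}.
With the ordinary insertion of \cite{B}, which walks down from the root and attaches the new point as a leaf, (\ref{eq:target}) is false.

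\begin{exa}\label{exa:plain}
\normalfont
Let $d=2$, let $t\ge2$ be an integer, and put $k=t^3$ and $d_{cut}=k-\frac12$.
Place points on a line of small positive slope, with positions measured along the line.
One large group occupies $1,\dots,2k$.
For $j=1,\dots,t^2$, a small group occupies $4kj+1,\dots,4kj+t^2$.
Thus $n=t^4+2t^3$.

In the large group, position $i$ has density $i+k-1$ if $i\le k$, and $3k-i$ otherwise.
All other points have density $t^2<k$.
Hence $t^2\le\rho_{avg}\le5t^2$, and (\ref{eq:target}) is $O(n^{3/2})$.
All distances are integers, so for a small enough slope each ball contains the same points as its bounding box, and (A) holds.
However ties are broken, each group has exactly one peak.
So $m=t^2+1$, $\alpha>3/4$, and $m<\frac32t^2<\alpha(\sqrt n+\rho_{avg})$, which is (B).

Both coordinates order the points in the same way, so the $k$d-tree is a binary search tree on the positions.
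Positions $k+1,\dots,2k$ are inserted in this order and before all the small groups.
Each is the rightmost point when it arrives, so all $k$ of them lie on the rightmost path.
Each of the $t^4$ points of the small groups then passes through these $k$ nodes.
The insertions alone take $\Omega(t^7)=\Omega(n^{7/4})$ time.
\end{exa}

\head{Data structure.}
We use the balanced $k$d-tree of $P$, with the points at the leaves and median splits along the axes in cyclic order.
It has height $\lceil\log_2n\rceil$ and is built in $O(n\log n)$ time.
The \textit{region} of a node is the closed box cut out by the splits above it.
Following \cite{HYS}, we empty the tree by unmarking all nodes, and we insert a point by marking its leaf and the ancestors of that leaf.

A search enters a node only if its region is within the current search radius.
A nearest neighbor search enters only marked nodes and starts with radius $d_{cut}$.
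If it finds no point within this radius, it is repeated with an infinite radius.

\head{Analysis.}
We combine Lemma \ref{lem:count} with the classical count of regions that meet a hyperplane \cite{LW}, whose proof we include.

\begin{theo}[\textsc{Time complexity on a $k$d-tree}]\label{thm:kd}
For $d\ge2$, Ex-DPC on this tree takes $O(n(n^{1-1/d}+\rho_{avg}+m))$ time on every input.
Under (B), this is (\ref{eq:target}).
\end{theo}

\pf
A search from $p$ with radius at most $d_{cut}$ enters only nodes whose regions meet the closed axis-parallel cube $Q$ of side $2d_{cut}$ centered at $p$.
Enlarge $Q$ slightly, so that it gains no point of $P$ and none of its $2d$ facet hyperplanes is a splitting hyperplane.
A region that meets $Q$ either meets one of these hyperplanes or lies inside $Q$.

A facet hyperplane meets the region of at most one child of a node whose split is parallel to it.
It therefore meets at most $2^{\ell-\lfloor\ell/d\rfloor}$ regions at depth $\ell$, and $O(n^{1-1/d})$ regions over all depths.
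The nodes with regions inside $Q$ form disjoint subtrees whose leaves are in $N(p)$ by (G2), so there are at most $2|N(p)|$ of them.
By Lemma \ref{lem:count}, all these searches together take $O(n(n^{1-1/d}+\rho_{avg}))$ time.

Only the $m$ peaks need a repeated search, at $O(n)$ time each.
Sorting, marking, and labeling take $O(n\log n)$ time. \wsq

\section{Many Peaks}\label{sec:many}
\head{Main idea.}
Condition (B) serves only to pay for the scans of $P$.
These can be avoided, because points with large dependent distances are far from each other.

\head{Dependent point computation.}
Set the densest point aside.
In round $j=0,1,\dots$, build the grid of \S\ref{sec:grid} with $r_j=2^jd_{cut}$ in place of $d_{cut}$, keeping the original densities.
For each point $p$ that has no dependent point yet, scan $N(p)$ for the nearest denser point at distance at most $r_j$.
Stop when no such $p$ remains.

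\begin{theo}[\textsc{Time complexity with doubling}]\label{thm:many}
If $P$ has diameter $D$, exact DPC can be solved in $O(n\rho_{avg}+n\log n\cdot\log(2+D/d_{cut}))$ time.
\end{theo}

\pf
By (G2), round $j$ correctly settles exactly the remaining points with $\delta\le r_j$.
So there are $O(\log(2+D/d_{cut}))$ rounds.
The densities and round $0$ take $O(n\log n+n\rho_{avg})$ time, as in \S\ref{sec:grid}.

The points that enter a round $j\ge1$ have $\delta>r_j/2$.
Any two of them are more than $r_j/2$ apart, since one is denser than the other.
A cell splits into $2^d$ subcubes of diameter at most $r_j/2$, so it contains at most $2^d$ of these points.
Each point of $P$ is thus scanned at most $2^dK$ times.
The round takes $O(n\log n)$ time, including the construction of its grid. \wsq

\section{Conclusion}\label{sec:conclusion}
The $O(n(n^{1-1/d}+\rho_{avg}))$ bound for exact DPC follows from one inequality: the number of pairs of points in adjacent grid cells is at most a constant times the sum of the local densities.
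This proof needs no analysis of search trees and no assumption on bounding boxes.
It also shows that the term $n^{2-1/d}$ can be replaced by $n\log n+nm$.
The constant $K$ grows quickly with $d$, and we make no claim about practical speed.

\end{document}
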